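# On the optimality of Douglas–Rachford splitting for computing sparse universal solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For large rank-deficient matrices with random singular vectors, we determine the exact first-order complexity of calculating minimum 1-norm universal solvers. We treat least-squares solvers, minimum-rank least-squares solvers, and simultaneous minimum-norm/least-squares solvers. In the high-dimensional limit, the smallest relative error that a first-order method can have after $k$ rounds is an explicit number $e_k\sim c/k$, and we give an iteration attaining it for every $k$. We then prove that plain Douglas–Rachford splitting has error $O(1/k)$. So in this regime no acceleration, including Anderson acceleration with bounded coefficients, gains more than a constant factor. We also calculate the limit of the minimum 1-norm and the least Frobenius norm compatible with it. One set of formulas covers all three kinds of solver.

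**Keywords:** universal solver, generalized inverse, minimum 1-norm, Douglas–Rachford splitting, Anderson acceleration, average-case complexity

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $r$. When a problem involving $A$ must be solved for many right-hand sides, it pays to prepare one matrix $H\in\mathbb R^{n\times m}$ mapping each right-hand side to a solution. The most useful of these *universal solvers* are described by subsets of the Moore–Penrose properties

$$AHA=A\ \ \text{(P1)},\quad HAH=H\ \ \text{(P2)},\quad (AH)^\top=AH\ \ \text{(P3)},\quad (HA)^\top=HA\ \ \text{(P4)}.$$

Least-squares solvers are characterized by P1+P3. Adding P2 asks for minimum rank. Adding P4 instead asks that $H$ also solve the minimum 2-norm problem. We write $P^1_{13}$, $P^1_{123}$ and $P^1_{134}$ for the problems of minimizing the entrywise 1-norm over these three sets. All three sets are affine.

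**Theorem 1** (see [MFL25, Thm. 2]). *Let $P:=A^\dagger A$ and $Q:=AA^\dagger$. The feasible regions of $P^1_{13}$, $P^1_{123}$ and $P^1_{134}$ are $\{H:\Pi H=A^\dagger\}$, where the orthogonal projector $\Pi$ is given, respectively, by*
$$\Pi X=PX,\qquad \Pi X=X-(I-P)XQ,\qquad \Pi X=X-(I-P)X(I-Q).$$

Machado, Fampa and Lee [MFL25] compared many algorithms for these problems, and Douglas–Rachford splitting (DRS) performed best. They left open whether Anderson acceleration would improve it. We ask how well *any* first-order method can do on a typical large instance, and how far DRS is from that limit.

**Literature Overview.** [FFL16] proposed 1-norm minimization over subsets of P1–P4. [XFLP21] gave sparsity bounds and approximation algorithms, and [PFLX24, MFL25] gave splitting algorithms. [DG19] calculated the Frobenius norm of the minimum 1-norm right inverse of a Gaussian matrix. That problem separates by columns, as does $P^1_{13}$, while $P^1_{123}$ and $P^1_{134}$ do not.

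In the worst case, the fixed-point residual of DRS decays like $k^{-1/2}$ [DY16], and acceleration improves this to the optimal order $1/k$ [PR22, CSY+26]. These bounds do not control the distance to a solution. The eventual linear rate of [DZ16] and the guarantees for random linear programs in [Xio25] depend on the instance or its dimension. [Hay20] predicted trajectories of ADMM in compressed sensing, and [PS20] found average-case optimal methods for quadratics.

We build on the theory of state evolution [Bol14, BM11]. [CMW20, MW22] proved that iterations based on conditional expectations are optimal among first-order methods for statistical estimation. We use that idea with an optimal solution in place of the signal. Our limit space is modeled on the Gaussian space of [JP24] (see also [GJKP26]), and our reduction to divergence-free iterations follows [MP17, DSL24]. The universality theorem of [DSL24] does not apply here. It requires an independent random sign for each of the $mn$ variables, and off-diagonal operator entries of order at most $(mn)^{-1/2+\epsilon}$. Our operators have entries of order $(mn)^{-1/4}$, and they are correlated with $A^\dagger$.

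**Organization and Contributions.** In §2, we state our results:

- one formula for the limiting optimal value of all three problems (Theorem 2);
- the exact optimal error of first-order methods after each number of rounds (Theorem 4);
- optimality of DRS up to a constant factor (Theorem 5).

In §3, we show that first-order methods have limits in a common Hilbert space. In §4, we solve the limit problem and analyze DRS there. In §5, we return to matrices and finish the proofs. In §6, we say what remains open.

**Notation.** Let $N:=mn$. For $n\times m$ matrices, $\|\cdot\|_1$ is the entrywise 1-norm, $\langle X,Y\rangle:=\operatorname{tr}(X^\top Y)/N$, and $\|X\|:=\|X\|_F/\sqrt N$. For random variables, $\langle x,y\rangle:=\mathbb E\,xy$, and $\|x\|$ is the $L^2$-norm. Except in (2), functions act on matrices entrywise. We write $S_\lambda(x):=\operatorname{sgn}(x)(|x|-\lambda)_+$ and $\Pi^\perp:=I-\Pi$. The variable $\gamma$ is standard normal, with density $\varphi$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

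**Random setup.** We take $A=U\Sigma V^\top$, with $U,V$ independent Haar orthogonal matrices. As $n\to\infty$, we assume that $r/n\to p\in(0,1)$ and $r/m\to p'\in(0,1)$. The nonzero singular values are deterministic, lie in a fixed interval $[1/K,K]$, and have a limiting empirical distribution. The fraction of independent constraints, $\operatorname{rank}(\Pi)/N$, tends to

$$\delta:=p,\qquad \delta:=1-(1-p)p',\qquad \delta:=1-(1-p)(1-p')$$

for $P^1_{13}$, $P^1_{123}$ and $P^1_{134}$, respectively. We fix one of the three problems and rescale it, setting

$$G:=A^\dagger/\|A^\dagger\|,\qquad \mathcal C:=\{H:\Pi H=G\}.$$

Thus all norms and errors are measured relative to $A^\dagger$.

## 2 Minimum 1-norm universal solvers and their first-order complexity

Define $\tau>0$ by $\mathbb P(|\gamma|>\tau)=\delta$, and set

$$s:=\sqrt{\delta(1-\delta)},\qquad b:=\mathbb E|S_\tau(\gamma)|=2\varphi(\tau)-\delta\tau,\qquad a:=\sqrt{\tau b}/s,$$

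$$c_1:=\sqrt{\frac\pi2}\,\frac{b}{\delta a},\qquad c_F:=\frac{\sqrt{\delta-\tau b}}{\delta a},\qquad c_*:=\frac{3\sqrt\pi\,s^2}{2\varphi(\tau)\,a\sqrt\delta}.\tag{1}$$

These numbers depend only on $\delta$. A sequence $H\in\mathcal C$, indexed by $n$, is *asymptotically optimal* if $\|H\|_1\le(1+o(1))\min_{\mathcal C}\|\cdot\|_1$. It is *canonical* if also $\|H\|\to c_F$.

**Theorem 2.** *Almost surely:*

*(i) $\min_{H\in\mathcal C}\|H\|_1/\|G\|_1\to c_1$.*

*(ii) Every asymptotically optimal sequence has $\liminf\|H\|\ge c_F$.*

*(iii) Canonical sequences exist, and any two of them differ by $o(1)$ in norm. The empirical distribution of their entries converges to the law of $S_\tau(\gamma)/(\delta a)$.*

So the canonical solver, which we denote by $\hat H$, is the asymptotically optimal solver of least Frobenius norm. Under white noise, the total variance of its estimate is asymptotically $c_F^2$ times that of the estimate given by $A^\dagger$.

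### 2.1 First-order methods

Let $\Omega:=\{0\}\cup[K^{-2},K^2]$. Let $\mathcal A$ be the algebra of finite sums $L(x,y)=\sum_i\psi_i(x)\psi_i'(y)$, with $\psi_i,\psi_i'$ continuous on $\Omega$. It acts on $n\times m$ matrices by the commuting self-adjoint operators

$$LX:=\textstyle\sum_i\psi_i(A^\top A)\,X\,\psi_i'(AA^\top),\tag{2}$$

where the functions act on eigenvalues. It contains $\Pi$, left multiplication by $P$ and $A^\top A$, and right multiplication by $Q$ and $AA^\top$.

**Definition 3.** A *program* consists of $L_1,\dots,L_T\in\mathcal A$ and odd Lipschitz functions $F_t:\mathbb R^t\to\mathbb R$, for $t\le T+1$. It calculates
$$Y^0:=G,\qquad Y^t:=L_tF_t(Y^0,\dots,Y^{t-1}),$$
and it outputs $X:=F_{T+1}(Y^0,\dots,Y^T)$. It has $k$ *rounds* if $1,\dots,T$ split into $k$ consecutive groups so that each $F_t$, $t\le T$, uses only $Y^0$ and iterates from earlier groups.

A *first-order method* is a program in which the $L_t$ and the groups are fixed, while the $F_t$ may depend arbitrarily on $n$ and on $A$, provided that their Lipschitz constants stay bounded as $n\to\infty$.

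Oddness says that the method respects sign changes of the rows and columns of $A$. The dependence on $A$ allows any rule for step sizes, restarts, safeguards and extrapolation, as long as the resulting coefficients stay bounded. With that proviso, $k$ iterations of DRS, with or without Halpern or Anderson acceleration, form a $k$-round method.

Let $f(x):=(S_\tau(x)-\delta x)/s$. With $\gamma,\gamma_q$ jointly standard normal with correlation $q$, define

$$\Phi(q):=a^2+\mathbb Ef(\gamma)f(\gamma_q),\qquad q_0:=a^2,\qquad q_{k+1}:=\Phi(q_k),$$

$$e_k:=\frac{\sqrt{\delta^2(1-q_k)+s^2(1-q_{k+1})}}{\delta a}.$$

Let $f_k(x):=\mathbb Ef(x+\sqrt{1-q_k}\,\gamma)$. The following iteration uses one projection per step, as DRS does:

$$Z^0:=aG,\qquad Z^{k+1}:=aG-\frac{\Pi-\delta I}{s}f_k(Z^k),\qquad X^k_*:=\frac{\delta Z^k+sf_k(Z^k)}{\delta a}.\tag{3}$$

**Theorem 4.** *(i) Let $X$ be the output of a $k$-round first-order method. Almost surely, $\liminf_n\|X-H\|\ge e_k$ for every asymptotically optimal sequence $H$. In particular, this holds for exact minimizers.*

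*(ii) Almost surely, $\lim_n\|X_*^k-\hat H\|=e_k$ for every $k$.*

*(iii) $ke_k\to c_*$ as $k\to\infty$.*

### 2.2 DRS

The projection onto $\mathcal C$ is $\Pi_{\mathcal C}(X)=G+\Pi^\perp X$. For $\lambda>0$, the algorithm of [MFL25] starts from $\Theta^0:=G$ and iterates

$$H^{k+1/2}:=S_\lambda(\Theta^k),\quad H^{k+1}:=\Pi_{\mathcal C}(2H^{k+1/2}-\Theta^k),\quad \Theta^{k+1}:=\Theta^k+H^{k+1}-H^{k+1/2}.\tag{4}$$

**Theorem 5.** *For every $\lambda>0$, there is $C=C(\delta,\lambda)$ such that, almost surely, for all $k\ge1$,*
$$e_k\le\lim_n\|H^k-\hat H\|\le C/k,\qquad \lim_n\|\Theta^{k+1}-\Theta^k\|\le C/k^{3/2}.$$

So DRS reaches relative error $\epsilon$ in $O(1/\epsilon)$ iterations for all large $n$, and every first-order method needs $(c_*-o(1))/\epsilon$ rounds as $\epsilon\to0$.

The table gives the constants for the matrix shapes used in [MFL25]. The test matrices there do not have Haar singular vectors, so these numbers are not predictions for those instances.

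| problem | $m:n:r$ | $\delta$ | $c_1$ | $c_F^2$ | $c_*$ |
|---|---|---|---|---|---|
| $P^1_{13}$ | 4:2:1 | 1/2 | 0.83 | 1.49 | 3.30 |
| $P^1_{123}$ | 4:2:1 | 7/8 | 0.96 | 1.08 | 0.82 |
| $P^1_{134}$ | 4:4:1 | 7/16 | 0.81 | 1.61 | 3.77 |

## 3 A limit space for first-order methods

### 3.1 Construction

The eigenvalues of $L\in\mathcal A$ are $L(\sigma_i^2,\sigma_j^2)$, for $i\le n$ and $j\le m$, where $\sigma_i=0$ for $i>r$. Also $\langle G,LG\rangle$ is the average of $L(\sigma_i^2,\sigma_i^2)$ over $i\le r$, with weights proportional to $\sigma_i^{-2}$. So there are probability measures $\mu,\nu$ on $\Omega^2$ with
$$\operatorname{tr}(L)/N\to\mu(L):=\textstyle\int L\,d\mu,\qquad \langle G,LG\rangle\to\nu(L):=\int L\,d\nu.$$
Note that $\mu(\Pi)=\delta$ and $\nu(\Pi)=1$. Let $L^2_0(\mu)$ be the mean-zero subspace of $L^2(\mu)$.

We use standard facts about Gaussian Hilbert spaces [Jan97]. Let $\mathcal G_0$ be such a space, identified with $L^2(\nu)$, and let $g\in\mathcal G_0$ correspond to the constant 1. Set $\mathcal N_{-1}:=\{0\}$. Given $\mathcal G_k$, define:

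- $\mathcal N_k$, the sum of the Wiener chaoses over $\mathcal G_k$ of orders $3,5,7,\dots$;
- $\mathcal H_k:=\mathcal G_k\oplus\mathcal N_k$, the space of odd square-integrable functions of $\mathcal G_k$;
- $\mathcal G_{k+1}$, the sum of $\mathcal G_k$ and a new independent Gaussian space identified with $L_0^2(\mu)\otimes(\mathcal N_k\ominus\mathcal N_{k-1})$.

Let $\mathcal G,\mathcal N,\mathcal H$ be the closures of the increasing unions. Identifying $x\in\mathcal N$ with $1\otimes x$, we have
$$\mathcal H=\mathcal G\oplus\mathcal N=L^2(\nu)\oplus\big(L^2(\mu)\otimes\mathcal N\big).$$
Let $\mathcal A$ act on $\mathcal H$ by multiplication in $L^2(\nu)$ and $L^2(\mu)$. Then $\Pi$ is an orthogonal projector, $\Pi g=g$, and $L\mathcal H_k\subseteq\mathcal H_{k+1}$. For $L\in\mathcal A$ and $x,x'\in\mathcal N$,

$$\langle g,Lg\rangle=\nu(L),\qquad\langle g,Lx\rangle=0,\qquad\langle x,Lx'\rangle=\mu(L)\langle x,x'\rangle.\tag{5}$$

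Conditional expectation $\mathbb E_k$ given $\mathcal G_k$ projects $\mathcal G$ onto $\mathcal G_k$ and $\mathcal N$ onto $\mathcal N_k$. So for $x\in\mathcal N$ and $\mu(L)=0$,

$$Lx\in\mathcal G,\qquad \mathbb E_0Lx=0,\qquad \mathbb E_{k+1}Lx=L\,\mathbb E_kx.\tag{6}$$

Any program can be run in $\mathcal H$, starting from $g$. We use lower-case letters for the results. The output of a $k$-round program lies in $\mathcal H_k$.

Outputs of programs are dense in $\mathcal H$. Indeed, their closure is a subspace that is invariant under $\mathcal A$ and under odd Lipschitz functions, and $\mathcal A$ is dense in $L^2(\nu)$ and $L^2(\mu)$. So this closure contains $\mathcal G_0$. If it contains $\mathcal G_k$, then it contains $\mathcal H_k$, and hence $\mathcal G_{k+1}$.

### 3.2 Reduced programs

Call a function *regular* if it is odd and smooth, with bounded first and second derivatives. A *reduced program* has iterates $Z^t=M_tX^t$, for $0\le t\le T$, with $M_t\in\mathcal A$ and $Z^0=X^0=G$. Each step has one of two types:

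- type 0: $X^t=G$;
- type 1: $\mu(M_t)=0$ and $X^t=\phi_t(Z^0,\dots,Z^{t-1})$, where $\phi_t$ is regular and $\mathbb E\nabla\phi_t(z^0,\dots,z^{t-1})=0$.

By induction, every $z^t$ lies in $\mathcal G$. For type 1, Gaussian integration by parts gives $x^t\in\mathcal N$, and then (6) applies.

We write $\alpha,\beta$ for positions in an $n\times m$ matrix. Convergence of empirical distributions will always mean weak convergence together with convergence of second moments.

**Proposition 6.** *For a reduced program, the empirical distribution over $\alpha$ of $Z_\alpha:=(Z^0_\alpha,\dots,Z^T_\alpha)$ converges almost surely to the law of $(z^0,\dots,z^T)$.*

*Proof.* We first prove, by induction on $T$, that $Z_\alpha$ converges in law for a fixed $\alpha$. So we assume this for all shorter reduced programs.

Since $r<\min\{m,n\}$, we may take $(U,V)$ to be Haar on $SO(m)\times SO(n)$. Multiplying $U$ and $V$ on the left by signed permutation matrices of determinant 1 permutes the entries of each $X^t$ and $Z^t$ and changes their signs accordingly. So these matrices have mean zero, and the law of $Z_\alpha$ does not depend on $\alpha$.

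For a pair $\xi=(\xi',\xi'')$ of skew-symmetric matrices, let $\partial_\xi$ be the derivative at $t=0$ along $(e^{t\xi''/\sqrt n}U,\,e^{t\xi'/\sqrt n}V)$. Directions $\xi,\eta$ will have unit Frobenius norm. We write $\nabla F$ for the vector of derivatives of $F(U,V)$ in an orthonormal basis of directions. The logarithmic Sobolev inequality on these groups [Mec19, Ch. 5] and the moment bound of [AS94] give

$$\|F-\mathbb EF\|_{L^j}\le C\sqrt j\,\big\||\nabla F|\big\|_{L^j}\qquad(j\ge2).\tag{7}$$

Let $R_\xi X:=(\xi'X-X\xi'')/\sqrt n$. Then $\partial_\xi G=R_\xi G$, and $\partial_\xi L=R_\xi L-LR_\xi$ for $L\in\mathcal A$. Each $L$ is bounded for both the Frobenius norm and the spectral norm $\|\cdot\|_{\rm op}$. Hence

$$\|(\partial_\xi L)X\|_F\le C\|X\|_{\rm op}/\sqrt n,\qquad \|(\partial_\eta\partial_\xi L)X\|_F\le C\|X\|_{\rm op}/n.\tag{8}$$

*Step 1: first derivatives.* Let $\kappa_t:=\sum_{i\le t}\|X^i\|_{\rm op}/\sqrt n$ and $\kappa:=\kappa_T$. By (8) and the chain rule,
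$$\|\partial_\xi Z^t\|_F\le C\kappa_t,\qquad \|\partial_\xi X^{t+1}\|_F\le C\kappa_t.$$
We claim that $\|\kappa_t\|_{L^n}\le C$. For $t=0$, this follows from the bounds on the singular values. Given the claim for $t$, (7) yields $\|x^\top X^{t+1}y\|_{L^n}\le C\sqrt n$ for fixed unit vectors $x,y$. Using $1/4$-nets, the spectral norm is at most twice a maximum over $9^{m+n}$ such pairs. Its $L^n$-norm is therefore at most $2\cdot9^{(m+n)/n}C\sqrt n$, which proves the claim. So $\kappa$ and, by (7), $Z_\alpha$ are bounded in every $L^j$.

*Step 2: words.* A *word* of length $\ell\ge0$ is an operator
$$W=L_0D_1L_1\cdots D_\ell L_\ell,$$
where $L_i\in\mathcal A$ has $\mu(L_i)=0$, and $D_i$ is entrywise multiplication by a first partial derivative of some $\phi_t$, evaluated at the iterates. We regard $W$ as an $N\times N$ matrix. Its spectral norm is bounded. We show, by induction on $\ell$, that for all $j$ and all $\epsilon>0$,

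$$\Big\|\max_{\alpha\ne\beta}|W_{\alpha\beta}|\Big\|_{L^j}=O(n^{-1/2+\epsilon}),\qquad \|W_{\alpha\alpha}\|_{L^j}\to0.\tag{9}$$

By (8), Step 1 and Cauchy–Schwarz,
$$|\nabla W_{\alpha\beta}|\le\frac C{\sqrt n}+C\kappa\sum_{W=W'D_iW''}\Big(\sum_{\alpha'}(W'_{\alpha\alpha'})^2(W''_{\alpha'\beta})^2\Big)^{1/2},$$
where $W',W''$ are shorter words.

If $\alpha\ne\beta$, each square root is at most $C$ times the largest absolute off-diagonal entry of $W'$ and $W''$. Also $\mathbb EW_{\alpha\beta}=0$. Indeed, the $D_i$ are unaffected by sign changes of rows and columns, and a suitable sign change negates $W_{\alpha\beta}$. Now apply (7) with large $j$. Taking the maximum costs a factor $N^{2/j}$, which gives the first part of (9).

If $\alpha=\beta$, the bound on the square root gains a term $C|W'_{\alpha\alpha}|$. So $\operatorname{Var}W_{\alpha\alpha}\to0$. As $W_{\alpha\alpha}$ is bounded, it remains to show that its mean, $\mathbb E\operatorname{tr}(W)/N$, tends to zero. For $\ell=0$, this holds because $\mu(L_0)=0$. For $\ell\ge1$, write $L_\ell L_0=\mu(L_\ell L_0)I+L'$, so that
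$$\operatorname{tr}W=\mu(L_\ell L_0)\operatorname{tr}(D_1L_1\cdots L_{\ell-1}D_\ell)+\operatorname{tr}(D_1L_1\cdots L_{\ell-1}D_\ell L').$$
With one exception, each trace on the right is a sum of diagonal entries of a shorter word, with bounded weights, and so has mean $o(N)$. The exception is $\operatorname{tr}D_1$, when $\ell=1$. It has mean $o(N)$ by the induction on $T$ and the condition $\mathbb E\nabla\phi_t=0$.

*Step 3: second derivatives.* For type 0, we have $\|\partial_\eta\partial_\xi Z^t\|_F\le C/\sqrt n$. For type 1,
$$\partial_\eta\partial_\xi Z^t=\sum_{i<t}M_tD_{ti}\,\partial_\eta\partial_\xi Z^i+M_tJ^t+E^t.$$
Here $D_{ti}$ multiplies entrywise by the $i$-th partial derivative of $\phi_t$. The matrix $J^t$ collects the terms with second derivatives of $\phi_t$, and $\|J^t\|_1\le C\kappa^2$ by Step 1. The matrix $E^t$ collects the terms with derivatives of $M_t$, and $\|E^t\|_F\le C\kappa/\sqrt n$ by (8). Unrolling the recursion gives finitely many words $W$ such that, for all $t,\xi,\eta$,
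$$|\partial_\eta\partial_\xi Z^t_\alpha|\le\omega:=C\kappa/\sqrt n+C\kappa^2\max_{W,\beta}|W_{\alpha\beta}|.$$
By (9), $\|\omega\|_{L^4}\to0$.

*Step 4: Gaussian limits.* We adapt the second-order Poincaré method of [Cha09]. Write $F_i:=Z_\alpha^i$, and let $\Delta:=\sum_\xi\partial_\xi^2$ be the Laplacian of the group. It is bi-invariant, so $e^{t\Delta}$ is an average of right translations and commutes with each $\partial_\xi$. For smooth $\psi$ with bounded gradient, integration by parts gives
$$\mathbb E[F_i\psi(F)]=\sum_j\int_0^\infty\mathbb E[\partial_j\psi(F)\,\Gamma_{ij}(t)]\,dt,\qquad\Gamma_{ij}(t):=(e^{t\Delta}\nabla F_i)\cdot\nabla F_j.$$
Each component of $\nabla F_i$ has mean zero. So the spectral gap given by (7) yields $\mathbb E|\Gamma_{ij}(t)|\le Ce^{-ct}$.

For a fixed group element $h$, the function $x\mapsto\nabla F_i(xh)\cdot\nabla F_j(x)$ has gradient of norm at most $C\omega(xh)\kappa(x)+C\kappa(xh)\omega(x)$. By (7), its variance tends to zero uniformly in $h$. Hence $\operatorname{Var}\Gamma_{ij}(t)\to0$.

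Taking $\psi$ linear shows that $\int_0^\infty\mathbb E\Gamma_{ij}(t)\,dt=\mathbb EF_iF_j$. By dominated convergence,
$$\mathbb E[F_i\psi(F)]-\sum_j\mathbb E[F_iF_j]\,\mathbb E\,\partial_j\psi(F)\to0.$$
This is Stein's identity in the limit. Applied to complex exponentials, it shows that every subsequential limit of $Z_\alpha$ is a centered Gaussian vector.

*Step 5: covariances.* For $i\le T$, symmetry gives $\mathbb EZ^i_\alpha Z^T_\alpha=\mathbb E\langle X^i,LX^T\rangle$, where $L:=M_iM_T$. If both steps have type 0, this tends to $\nu(L)$.

Otherwise, let $X$ be one of $X^i,X^T$ having type 1, and let $X'$ be the other. Set $Z':=LX'$ if $X'$ has type 0, and $Z':=(L-\mu(L)I)X'$ if it has type 1. Then $Z^0,\dots,Z^{T-1},Z'$ is a reduced program, to which Steps 1–4 apply. Gaussian integration by parts in each subsequential limit gives $\mathbb E\langle X,Z'\rangle\to0$. So the covariance tends to $0$ in the first case. By the induction hypothesis, it tends to $\mu(L)\langle x,x'\rangle$ in the second. These values agree with (5), and the induction is complete.

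*Step 6: empirical distributions.* Let $\psi$ be smooth with bounded gradient. By Step 1, the functions $N^{-1}\sum_\alpha\psi(Z_\alpha)$ and $\|Z^t\|$ have gradients of norm at most $C\kappa/\sqrt N$. Their variances are therefore $O(n^{-2})$. Chebyshev's inequality and the Borel–Cantelli lemma, applied to countably many $\psi$, finish the proof. ∎

### 3.3 General programs

**Theorem 7.** *Fix $L_1,\dots,L_T$. Almost surely, the following holds. Let $F_t^{(n)}$ be odd functions with bounded Lipschitz constants that converge pointwise to $F_t$ along a subsequence. Then, along it, the empirical distribution of the entries of $(Y^0,\dots,Y^T,X)$ converges to the law of $(y^0,\dots,y^T,x)$.*

*Proof.* First let the $F_t$ be fixed and regular. We show by induction that each $Y^t$ is a regular function of the iterates of a reduced program, through identities that also hold in $\mathcal H$.

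Suppose that the input of $L_t$ is $F(Z^0,\dots,Z^j)$. Write it as $\sum_ic_iZ^i+\phi(Z)$, where $(c_i):=\mathbb E\nabla F(z)$, so that $\mathbb E\nabla\phi(z)=0$. Then $Y^t$ is a linear combination of terms $LX'$, where $X'$ has type 0 or type 1. In the first case, $LX'$ is a new iterate of type 0. In the second, it is $\mu(L)X'$ plus a new iterate of type 1. So Proposition 6 applies.

For each dimension and each integer Lipschitz bound, choose a countable family of regular functions obeying that bound. By mollification, we can make it dense, for locally uniform convergence, among odd functions obeying the bound. Almost surely, the theorem holds for all programs $\tilde F$ built from these families. For a general program, induction on $t$ gives
$$\limsup_n\|Y^t-\tilde Y^t\|\le C\sum_{i\le t}\|(F_i-\tilde F_i)(\tilde y^0,\dots,\tilde y^{i-1})\|,$$
and likewise for the outputs. Here we use locally uniform convergence of the $F_i^{(n)}$ and convergence of the second moments of $\tilde Y$. As $\tilde F\to F$, dominated convergence gives $\tilde y^t\to y^t$ in $\mathcal H$, and the right-hand side tends to zero. ∎

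Finitely many programs can be run as one, so the convergence holds jointly for several programs.

## 4 The limit problem

We now consider $\min\{\mathbb E|h|:h\in\mathcal H,\ \Pi h=g\}$.

### 4.1 An optimal solution

We have $\mathbb Ef'(\gamma)=0$ and $\mathbb Ef'(\gamma)^2=1$. From $\mathbb E\gamma S_\tau(\gamma)=\delta$, we get $\mathbb ES_\tau(\gamma)^2=\delta-\tau b$ and $\mathbb Ef(\gamma)^2=1-a^2$. So in normalized Hermite polynomials, $f=\sum_j\hat f_j\mathrm{he}_j$, where $j$ runs over $3,5,7,\dots$, and
$$\Phi(q)=a^2+\sum_j\hat f_j^2q^j,\qquad\Phi(1)=\Phi'(1)=1.$$
Thus $\Phi$ is the generating function of a critical branching process. By strict convexity, $q<\Phi(q)<1$ on $[0,1)$, so $q_k\uparrow1$.

**Proposition 8.** *There is a standard normal $z\in\mathcal G$ such that $\hat h:=S_\tau(z)/(\delta a)$ and $\hat y:=(z-S_\tau(z))/\tau$ satisfy*
$$\Pi\hat h=g,\qquad\Pi\hat y=\hat y,\qquad|\hat y|\le1,\qquad\hat y\hat h=|\hat h|.\tag{10}$$
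*Moreover, the output of (3) in $\mathcal H$ is $x_*^k=\mathbb E_k\hat h$, and $\|\hat h-\mathbb E_k\hat h\|=e_k$.*

*Proof.* Let $M:=(\Pi-\delta I)/s$, so that $\mu(M)=0$ and $\mu(M^2)=1$. Run (3) in $\mathcal H$. If $z^k\in\mathcal G_k$ has variance $q_k$, then
$$f_k(z^k)=\sum_j\hat f_jq_k^{j/2}\,\mathrm{he}_j(z^k/\sqrt{q_k})\in\mathcal N_k.$$
By (5) and (6), $z^{k+1}\in\mathcal G_{k+1}$ then has variance $\Phi(q_k)=q_{k+1}$.

Next, $(z^k)$ is a martingale. By (6), $\mathbb E_0z^1=z^0$. If $\mathbb E_kz^{k+1}=z^k$, then the increment is independent of $\mathcal G_k$ and has variance $q_{k+1}-q_k$. Hence $\mathbb E_kf_{k+1}(z^{k+1})=f_k(z^k)$, and (6) gives $\mathbb E_{k+1}z^{k+2}=z^{k+1}$.

The limit $z$ is standard normal, with $\mathbb E_kz=z^k$ and $\mathbb E_kf(z)=f_k(z^k)$. So $z=ag-Mf(z)$, that is,
$$\Pi z=ag-\frac{1-\delta}s\Pi f(z),\qquad\Pi^\perp z=\frac\delta s\Pi^\perp f(z).$$
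Substituting into $S_\tau(z)=\delta z+sf(z)$ gives $\Pi S_\tau(z)=\delta ag$ and $\Pi^\perp(z-S_\tau(z))=0$. The rest of (10) is immediate.

Finally, $\delta a(\hat h-\mathbb E_k\hat h)$ is the orthogonal sum of $\delta(z-z^k)$ and $s(f(z)-f_k(z^k))$. Their squared norms are $\delta^2(1-q_k)$ and $s^2(1-q_{k+1})$. ∎

For every feasible $h$, (10) gives

$$\mathbb E|h|\ge\langle\hat y,h\rangle=\langle\hat y,g\rangle=\mathbb E|\hat h|=b/(\delta a).\tag{11}$$

So $\hat h$ is optimal. Also $\|\hat h\|=c_F$.

*Proof of Theorem 4(iii).* Since $\Phi'(q)=\mathbb Ef'(\gamma)f'(\gamma_q)$,
$$1-\Phi'(q)=\frac1{2s^2}\,\mathbb P\big(\text{exactly one of }|\gamma|,|\gamma_q|\text{ exceeds }\tau\big).$$
The half-sum and half-difference of $\gamma,\gamma_q$ are independent, and the latter has mean absolute value $\sqrt{(1-q)/\pi}$. Conditioning on it shows that the probability is asymptotic to $4\varphi(\tau)\sqrt{(1-q)/\pi}$ as $q\to1$. With $x_k:=1-q_k$, integration gives
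$$x_{k+1}=x_k-(1+o(1))\frac{4\varphi(\tau)}{3s^2\sqrt\pi}\,x_k^{3/2}.$$
So $x_{k+1}^{-1/2}-x_k^{-1/2}\to2\varphi(\tau)/(3s^2\sqrt\pi)$. As $e_k^2\sim x_k/(\delta a^2)$, the result follows. ∎

### 4.2 DRS for the limit problem

Fix $\lambda>0$. For $\theta\in\mathcal H$, let $h:=S_\lambda(\theta)$ and $y:=(\theta-h)/\lambda$, and put
$$u:=h-\hat h,\qquad v:=\lambda(y-\hat y),\qquad w:=u+v=\theta-(\hat h+\lambda\hat y).$$
Pointwise,

$$uv=\lambda(|h|-\hat yh)+\lambda(|\hat h|-y\hat h)\ge0.\tag{12}$$

By (10), a step of (4) changes $w$ to $w^+:=\Pi^\perp u+\Pi v$. Setting $d:=\langle u,v\rangle$ and $\rho^2:=\|\Pi u\|^2+\|\Pi^\perp v\|^2$, we have

$$\|w\|^2-\|w^+\|^2=2d+\rho^2,\qquad\|w^+-w\|=\rho.\tag{13}$$

The usual analysis of DRS discards $d$. We use it as follows. A Gaussian error of size $\epsilon$ moves a fraction of order $\epsilon$ of the entries across the threshold, and these entries contribute order $\epsilon^3$ to $d$. The next lemma quantifies this, with a correction for the non-Gaussian part of the error. Proposition 10 then shows that the correction telescopes.

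Let $\mathsf P_{\mathcal G}$ and $\mathsf P_{\mathcal N}$ be the orthogonal projectors onto $\mathcal G$ and $\mathcal N$.

**Lemma 9.** *For each $R$, there are $c,C>0$, depending only on $\delta,\lambda,R$, such that $\|w\|\le R$ implies*
$$c\|w\|^3\le\big(\delta\|u\|^2-\|\mathsf P_{\mathcal G}u\|^2\big)+\big((1-\delta)\|v\|^2-\|\mathsf P_{\mathcal G}v\|^2\big)+C(d+\rho^2).$$

*Proof.* Note that $\|u\|^2+\|v\|^2+2d\le R^2$. We treat $u$ and $v$ together. Let $(x,\chi,\eta)$ be either $(u,\mathbf 1_{|z|>\tau},\delta)$ or $(v,\mathbf 1_{|z|\le\tau},1-\delta)$, so that $\mathbb E\chi=\eta$.

Let $\zeta:=\big||z|-\tau\big|$, which has a bounded density. When $|z|\le\tau$, the first term of (12) is at least $\lambda\zeta|u|/\tau$. When $|z|>\tau$, the second equals $\zeta|v|/(\delta a)$. So in both cases,

$$uv\ge c\,\zeta(1-\chi)|x|.\tag{14}$$

Write $\mathsf P_{\mathcal G}x=\alpha z+\eta x'$, where $x'\in\mathcal G$ is independent of $z$, and set $\tilde x:=x-\chi x'$. Then $\|x'\|,\|\tilde x\|\le C$ and $(1-\chi)x=(1-\chi)\tilde x$. Using $\langle x,x'\rangle=\|\chi x'\|^2=\eta\|x'\|^2$, we get

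$$\eta\|x\|^2-\|\mathsf P_{\mathcal G}x\|^2=\eta\|\tilde x\|^2-\alpha^2-2\eta\,\mathbb E[(1-\chi)xx'].\tag{15}$$

*Step 1: for some $c_0>0$, we have $\alpha^2\le(\eta-c_0)\|\tilde x\|^2+C(d+\rho^2)$.*

Let $m_0:=\mathbb E[\,|z|\mid|z|>\tau]$, so that $m_0>\tau$. Put $\psi:=z-m_0\hat y$ if $x=u$, and $\psi:=z$ if $x=v$. Then $\|\chi\psi\|^2=\vartheta\eta$ with $\vartheta<1$. Indeed, $\vartheta=1+\tau m_0-m_0^2$ in the first case, and $\vartheta=\mathbb E[z^2\mid|z|\le\tau]$ in the second.

Since $|\langle u,\hat y\rangle|=|\langle\Pi u,\hat y\rangle|\le\rho$, we have $|\alpha-\langle x,\psi\rangle|\le C\rho$. As $x'$ is independent of $z$,
$$\langle x,\psi\rangle=\langle\tilde x,\chi\psi\rangle+\mathbb E[(1-\chi)x\psi].$$
Now $|\psi|\le C(1+\zeta)$. For $\epsilon\in(0,1)$, we bound the last term by Cauchy–Schwarz on $\{\zeta<\epsilon\}$, and by (14) elsewhere. This gives
$$|\alpha|\le(\sqrt{\vartheta\eta}+C\sqrt\epsilon)\|\tilde x\|+Cd/\epsilon+C\rho.$$
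Take $\epsilon$ small, square, and use Young's inequality and $d\le R^2$.

*Step 2: $\|x'\|^3\le C(\|\tilde x\|^2+d)$.*

If $x=u$, consider the event $\{|z|>\tau,\ zx'<0,\ 4|\hat h|<|x'|\}$. On it, either $|\tilde x|\ge|x'|/4$, or $|u|\ge3|x'|/4$ and $h$ has the sign opposite to that of $z$. In the latter case, $|v|=2\lambda$ and $uv\ge\lambda|x'|$.

If $x=v$, consider $\{|z|\le\tau,\ zx'>0,\ 2\lambda(1-|\hat y|)<|x'|\}$. On it, $v\operatorname{sgn}(z)\le\lambda(1-|\hat y|)$, so $|\tilde x|\ge|x'|/2$.

In both cases, $\tilde x^2+uv\ge c\min\{|x'|,1\}^2$ on the event. Given $x'$, the event has probability at least $c\min\{|x'|,1\}$. So $\|\tilde x\|^2+d\ge c\,\mathbb E\min\{|x'|,1\}^3\ge c\|x'\|^3$, since $x'$ is Gaussian with bounded variance.

*Step 3: the last term of (15).*

For $\beta\ge1$, use (14) where $|x'|\le\beta\zeta$, and Young's inequality elsewhere:
$$2\eta\,\mathbb E[(1-\chi)|xx'|]\le C\beta d+\frac{c_0}2\|\tilde x\|^2+C\,\mathbb E\big[x'^2\mathbf 1_{\zeta<|x'|/\beta}\big].$$
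By independence, the last term is at most $C\|x'\|^3/\beta$. By Step 2, we can fix $\beta$ so large that it is at most $(c_0/4)(\|\tilde x\|^2+d)$.

Inserting Steps 1 and 3 into (15), we obtain
$$\eta\|x\|^2-\|\mathsf P_{\mathcal G}x\|^2+C(d+\rho^2)\ge\frac{c_0}4(\|\tilde x\|^2+d)\ge c\|x\|^3.$$
The last inequality uses Step 2, $\|\tilde x\|\le C$, and $\|x\|\le\|\tilde x\|+\|x'\|$. Adding the results for $u$ and $v$ proves the lemma. ∎

We now add a cross term to the squared distance, in the spirit of hypocoercivity [Vil09]. Let
$$B(x):=\langle\mathsf P_{\mathcal N}\Pi x,\ \mathsf P_{\mathcal N}\Pi^\perp x\rangle,$$
so that $2|B(x)|\le\|x\|^2$.

**Proposition 10.** *For each $R$, there are $c>0$ and $C\ge2$, depending only on $\delta,\lambda,R$, such that $\Psi(w):=C\|w\|^2+2B(w)$ satisfies*
$$\Psi(w^+)\le\Psi(w)-c\|w\|^3\qquad\text{whenever }\|w\|\le R.\tag{16}$$
*Consequently, DRS in $\mathcal H$ has $\|w^k\|=O(1/k)$, and $\hat h$ is the only optimal solution of the limit problem.*

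*Proof.* By (5), $\mathsf P_{\mathcal N}\Pi\mathsf P_{\mathcal N}=\delta\mathsf P_{\mathcal N}$. So $\mathsf P_{\mathcal N}\Pi$ and $\mathsf P_{\mathcal N}\Pi^\perp$ have squared operator norms $\delta$ and $1-\delta$. Therefore
$$\delta\|u\|^2-\|\mathsf P_{\mathcal G}u\|^2=\|\mathsf P_{\mathcal N}u\|^2-(1-\delta)\|u\|^2\le2B(u)+\|\Pi u\|^2,$$
$$(1-\delta)\|v\|^2-\|\mathsf P_{\mathcal G}v\|^2=\|\mathsf P_{\mathcal N}v\|^2-\delta\|v\|^2\le2B(v)+\|\Pi^\perp v\|^2.$$
Since $w=u+v$ and $w^+=\Pi^\perp u+\Pi v$,
$$B(w)-B(w^+)=B(u)+B(v)+\langle\mathsf P_{\mathcal N}\Pi u,\mathsf P_{\mathcal N}\Pi^\perp v\rangle\ge B(u)+B(v)-\rho^2/2.$$
Lemma 9 now gives $c\|w\|^3\le2B(w)-2B(w^+)+C(2d+\rho^2)$. By (13), this is (16).

Along DRS, $\|w^k\|$ does not increase, and $\Psi_k:=\Psi(w^k)$ is comparable to $\|w^k\|^2$. So $\Psi_{k+1}\le\Psi_k-c\Psi_k^{3/2}$. Hence $\Psi_{k+1}^{-1/2}\ge\Psi_k^{-1/2}+c/2$, and $\|w^k\|=O(1/k)$.

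If $h$ is optimal, then (11) forces $|h|=\hat yh$. So $\theta:=h+\lambda\hat y$ has $S_\lambda(\theta)=h$, $v=0$ and $\Pi u=0$. Thus $w^+=w$, and (16) gives $h=\hat h$. ∎

## 5 From the limit problem to universal solvers

Fix a countable family $\mathcal X$ of programs whose outputs are dense in $\mathcal H$. We take it to contain $G$, and to be closed under rational linear combinations, under $\Pi$, and under clipping to $[-1,1]$. We work on the almost-sure event on which Theorem 7 holds for all finite combinations of these programs and the method under consideration.

For a sequence or subsequence of matrices, write $X\rightsquigarrow x$ if, for every $\epsilon>0$, some $X'\in\mathcal X$ has $\|x-x'\|<\epsilon$ and $\limsup\|X-X'\|<\epsilon$. This relation respects linear combinations and $\Pi$. It implies convergence of inner products and of empirical distributions. The outputs in Theorem 7 satisfy $X\rightsquigarrow x$.

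Choose members of $\mathcal X$ whose outputs in $\mathcal H$ tend to $\hat h$, and pass through them slowly as $n$ grows. This gives a sequence $X\rightsquigarrow\hat h$. Since $\|\Pi X-G\|\to0$, its projection $\hat H:=\Pi_{\mathcal C}(X)$ is feasible and satisfies $\hat H\rightsquigarrow\hat h$.

**Lemma 11.** *Along a subsequence, let $H\in\mathcal C$ have $\|H\|$ bounded. Then $\liminf\|H\|_1/N\ge\mathbb E|\hat h|$. If moreover $\|H\|_1/N\to\mathbb E|\hat h|$ and $X\rightsquigarrow x$, then*
$$\|X-H\|^2=\|x-\hat h\|^2+\|H-\hat H\|^2+o(1).\tag{17}$$

*Proof.* Every subsequence has a further one along which $\langle H,X'\rangle$ converges for all $X'\in\mathcal X$. The limit is linear in $X'$ and bounded by $C\|x'\|$. So it equals $\langle h,x'\rangle$ for some $h\in\mathcal H$.

Testing with $\Pi X'$ gives $\Pi h=g$. Testing with clipped programs whose outputs approach $\operatorname{sgn}(h)$ gives $\mathbb E|h|\le\liminf\|H\|_1/N$. The first assertion now follows from (11).

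Under the additional hypothesis, $h=\hat h$ by Proposition 10. So $\langle H,X'\rangle\to\langle\hat h,x'\rangle$ whenever $X'\rightsquigarrow x'$. Taking $X':=X-\hat H$ gives $\langle H-\hat H,X-\hat H\rangle\to0$, and (17) follows. ∎

**Lemma 12.** *Almost surely, exact minimizers have bounded norm $\|H\|$.*

*Proof.* We use Kashin's theorem [AGM15, §5.5]. For each $\vartheta<1$, there is $c>0$ such that, with probability at least $1-e^{-cn}$, all vectors in a uniformly random subspace of $\mathbb R^n$ of dimension at most $\vartheta n$ satisfy $\|x\|_1\ge c\sqrt n\|x\|_2$. Almost surely, for large $n$, this applies to the ranges of $I-P$, $Q$ and $I-Q$.

Let $E:=H-G$. Its columns lie in the range of $I-P$. For $P^1_{13}$, each column is optimized separately. So $\|E_{\cdot j}\|_1\le2\|G_{\cdot j}\|_1$, and hence $\|E_{\cdot j}\|_2\le C\|G_{\cdot j}\|_2$.

For the other two problems, the rows of $E$ lie in the range of $Q$ or of $I-Q$. As in [IS10], Minkowski's inequality gives
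$$\|E\|_1\ge c\sqrt n\sum_j\|E_{\cdot j}\|_2\ge c\sqrt n\Big(\sum_i\|E_{i\cdot}\|_1^2\Big)^{1/2}\ge c^2N\|E\|.$$
Finally, $\|E\|_1\le2\|G\|_1\le2N$. ∎

*Proof of Theorem 2.* By Lemmas 11 and 12 and the feasibility of $\hat H$, the optimal value divided by $N$ tends to $b/(\delta a)$. Since $\|G\|_1/N\to\sqrt{2/\pi}$, we obtain (i).

For an asymptotically optimal $H$, (17) with $X=0$ gives $\|H\|^2=c_F^2+\|H-\hat H\|^2+o(1)$ along every subsequence on which $\|H\|$ is bounded. Together with $\hat H\rightsquigarrow\hat h$, this proves (ii) and (iii). ∎

*Proof of Theorem 4(i) and (ii).* Pass to a subsequence attaining the lower limit, which we may assume is finite. By the Arzelà–Ascoli theorem, we may also assume that the $F_t^{(n)}$ converge. Then $X\rightsquigarrow x$ with $x\in\mathcal H_k$, and $\|H\|$ is bounded. By (17) and Proposition 8,
$$\liminf\|X-H\|\ge\|x-\hat h\|\ge\|\mathbb E_k\hat h-\hat h\|=e_k.$$
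Part (ii) holds because $X_*^k\rightsquigarrow\mathbb E_k\hat h$. ∎

*Proof of Theorem 5.* By Theorem 7, the limits exist and equal the corresponding norms in $\mathcal H$. The lower bound is Theorem 4(i). The initial error $\|w^0\|$ is at most $1+c_F+\lambda$. In $\mathcal H$, we have $h^{k+1}-\hat h=\Pi^\perp(u^k-v^k)$, which has norm at most $\|w^k\|$ by (12). So Proposition 10 gives the first upper bound.

The DRS map is nonexpansive, so the residuals $\rho_k$ do not increase. By (13), $k\rho_{2k}^2\le\sum_{j\ge k}\rho_j^2\le\|w^k\|^2=O(k^{-2})$. This gives the second bound. ∎

For least-squares solvers, the result of [DG19] lets us identify $\hat H$ with the exact minimizer.

**Proposition 13.** *For $P^1_{13}$, along dimensions with $(r-1)/n=\delta$, the exact minimizers almost surely form a canonical sequence.*

*Proof.* Let $E\in\mathbb R^{r\times n}$ be standard Gaussian, and let $x^*$ be the almost surely unique minimizer of $\|x\|_1$ subject to $Ex=\mathbf e_1$. By [DG19, Lem. 3.1 and Cor. 2.4], $n\|x^*\|_2^2$ tends to $1/(\tau b)-1/\delta$, and any fixed deviation has exponentially small probability. Also $\|E^\dagger\mathbf e_1\|_2^{-2}$ is chi-squared with $n-r+1$ degrees of freedom. So $\|x^*\|_2^2/\|E^\dagger\mathbf e_1\|_2^2$ concentrates exponentially at $(1-\delta)(1/(\tau b)-1/\delta)=c_F^2$.

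Column $j$ of the minimizer $H$ solves $\min\{\|x\|_1:Px=G_{\cdot j}\}$. By orthogonal invariance, $(P,G_{\cdot j}/\|G_{\cdot j}\|_2)$ has the same law as $(E^\dagger E,E^\dagger\mathbf e_1/\|E^\dagger\mathbf e_1\|_2)$. A union bound over $j$ and the Borel–Cantelli lemma give $\|H\|\to c_F$. ∎

## 6 Outlook

For $P^1_{123}$ and $P^1_{134}$, we have not proved that exact minimizers are canonical, although we expect that they are. The optimal value in Theorem 2 and the lower bound in Theorem 4 do apply to exact minimizers. The upper bounds measure distance to $\hat H$, which is exactly feasible and optimal up to a factor $1+o(1)$.

Our limits take $n\to\infty$ before $k\to\infty$. They do not describe the final linear phase on a fixed instance, where acceleration may still matter. It would be useful to know at which $k$, as a function of $n$, that phase begins.

Finally, DRS is optimal in order for the distance to a solution, but we do not claim this for the residual. The best constant in Theorem 5, as a function of $\lambda$, would give a rule for choosing the step size and would measure exactly what (3) saves.
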